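# Identifying Relevant Variables of Correlation Immune Functions from an Optimal Number of Biased Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function is *correlation immune* if, on a uniformly random input, no single variable carries information about its value. Hellerstein, Rosell, Bach, Ray and Page showed that $p$-biased distributions expose a relevant variable of every non-constant function. For $r$ relevant variables out of $n$ and failure probability $\delta$, they find one using $O(e^{28r}\log^2\frac n\delta)$ examples. We determine the sample complexity of this task up to a constant factor. We give an efficient algorithm that uses $O(2^r\log\frac n\delta)$ examples, and prove that no algorithm sampling from $p$-biased distributions does better when $r\ge2$ and $n\ge27r^3$. The algorithm uses $O(\log\frac1\delta)$ distributions in two rounds, or $O(\log\frac r\delta)$ non-adaptively, with all biases bounded away from 0 and 1. We also show that a random skew gives some variable Gini gain $\Omega(4^{-r}/r)$ with probability $\Omega(1/\sqrt r)$, and that both orders are best possible.

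## 1. Introduction

Call $f:\{0,1\}^n\to\{0,1\}$ *correlation immune* when, for uniformly random $x$, each individual bit $x_i$ is independent of $f(x)$. Parity is the standard example. On such a function, a learner that scores variables one at a time cannot tell the relevant ones from the others.

One remedy is to change the input distribution. *Skewing* (Page and Ray, 2003) imitates such a change by reweighting the data. In the *Product Distribution Choice* (PDC) model of Hellerstein et al. (2008), the learner names a product distribution and receives examples from it. The simplest choices are the $p$-biased distributions, in which each bit is 1 with probability $p$.

Hellerstein et al. proved that, for non-constant $f$ and random $p$, some variable has non-zero gain with probability 1 (their Theorem 8.1). They made this quantitative and derived two PDC algorithms (their Lemma 10 and Theorems 9.1 and 9.2). They then asked for better bounds, and for the tradeoff between examples and distributions. We find the correct order of both the gain and the number of examples, and show that very few distributions are needed to attain it.

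## 2. Summary of results

Throughout, the target $f$ is non-constant and has at most $r\le n$ relevant variables. The learner knows $r$, labels are noiseless, and $0<\delta\le1/4$.

Our main result, Theorem 8.1, finds a relevant variable from $O(2^r\log\frac n\delta)$ examples in time $O((n2^r+n^2r^2)\log\frac n\delta)$. The table compares it with earlier algorithms for $p$-biased distributions.

| Algorithm | Examples | Distributions |
|---|---|---|
| FindRel1 (Hellerstein et al.) | $O((r+1)^{2r}\log\frac{nr}\delta)$ | $r$ |
| FindRel2 (Hellerstein et al.) | $O(e^{28r}\log^2\frac n\delta)$ | $O(e^{4r}\log\frac1\delta)$ |
| Arpe and Mossel (2008) | $\mathrm{poly}(r^r,\log\frac n\delta)$ | $r$ |
| This paper, non-adaptive | $O(2^r\log\frac n\delta)$ | $O(\log\frac r\delta)$ |
| This paper, two rounds | $O(2^r\log\frac n\delta)$ | $O(\log\frac1\delta)$ |

For $r=\log_2n$ and constant $\delta$, the bound for FindRel2 is about $n^{40}$ examples. Ours is $O(n\log n)$ examples, from a constant number of distributions.

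Theorem 9.1 gives the matching lower bound. It holds with unlimited time and any number of adaptively chosen biases.

Theorem 7.1 concerns the gain under a random skew. Hellerstein et al. obtained gain $e^{-2r+o(r)}$ with probability $e^{-2r+o(r)}$. We obtain gain $\Omega(4^{-r}/r)$ with probability $\Omega(1/\sqrt r)$, and a single example shows that neither order can be improved.

There are two further results. With general product distributions bounded away from 0 and 1, the whole function can be learned from $O(2^r(r+\log\frac n\delta))$ examples (Corollary 8.2). Also, for the statistics we use, the $\log r$ distributions of the non-adaptive algorithm are necessary up to a factor $\log\log r$ (Theorem 9.2).

The main new ingredient is an entropy argument. Condition on the rarer label and move $p$ away from $1/2$. As long as no variable becomes noticeably correlated with the label, the probability of the label changes little, while the conditional distribution loses entropy. Once its entropy is small, two variables must be correlated with each other. This works unless both labels are fairly common, and in that case a classical polynomial inequality leaves room to spare.

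Section 3 discusses related work, and Sections 4 and 5 contain definitions and a sampling lemma. Section 6 proves the structural results, which we apply to skewing in Section 7 and to the PDC model in Section 8. Section 9 contains the lower bounds.

## 3. Related Work

The closest work is that of Hellerstein et al. We take numbering and bounds from their technical report; the journal version has smaller constants in the exponents for FindRel2. Their estimate of the gain uses the integrality of the coefficients of a polynomial, and they suggest that Boolean structure might give more. They also extract from Bshouty and Feldman (2002) an algorithm that uses $n2^{O(r)}\log^2\frac n\delta$ examples from $n$ product distributions.

Arpe and Mossel (2008) learn functions of $r$ variables from $t$ arbitrary $\gamma$-separated biases in time $n^{r/t}\mathrm{poly}(n,2^r,\gamma^{-r})$. We take from them the use of Russo's formula to reduce the problem to the polynomial $p\mapsto\Pr[f=1]$.

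Mossel et al. (2003) observed that generic product distributions reveal relevant variables. Kalai et al. (2009) and Brutzkus et al. (2020) obtained $\mathrm{poly}(n,2^r)$ bounds when each bias is perturbed independently. Cornacchia et al. (2025) treat gradient descent in that setting, and Chandrasekaran and Klivans (2025) treat Markov random fields. This line of work rests on anti-concentration of polynomials, and our Lemma 5 is a one-variable instance of that idea.

Medvedev et al. (2026) learn from a designed training distribution, using statistical queries of tolerance about $2^{-r}$. Unlike ours, their algorithm tolerates label noise. However, the usual simulation of such a query takes about $4^r$ examples. We avoid this cost by conditioning on the label.

With membership queries, Bshouty and Costa (2017) give efficient algorithms that make $2^r\mathrm{poly}(r)\log n$ queries. They also prove an $\Omega(2^r\log n)$ lower bound for non-adaptive exact learning. Our lower bound, like theirs, hides one literal of a conjunction.

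## 4. Preliminaries

### 4.1 Notation and terminology

We write $D[p]$ for the $p$-biased distribution and $w(x)$ for Hamming weight. For an *orientation* $\sigma\in\{0,1\}^n$, the skewed distribution $D_{(\sigma,p)}$ sets each $x_i$ to $\sigma_i$ independently with probability $p$. An algorithm works in $k$ *rounds* if it submits its requests for examples in $k$ batches. It is *non-adaptive* if $k=1$. Time is counted in arithmetic operations.

Entropies are in nats. We write $H(Q)$ for the entropy of a distribution $Q$, $h(p)$ for binary entropy, and
$$K(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$
We use the standard bounds $K(p,q)\le\frac{(p-q)^2}{q(1-q)}$ and $\ln2-h(p)\ge2(\frac12-p)^2$.

In the analysis we regard $f$ as a function on $\{0,1\}^r$, keeping its relevant variables and adding dummy variables if necessary. In proving the positive results we assume $r\ge1200$, since raising $r$ to this value affects only constants. We have not tried to optimize the constants, which are large.

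### 4.2 Gain and witnesses

For $p\in(0,1)$, a label $b$, and a set $I$ of one or two indices, define
$$P_b(p)=\Pr_{D[p]}[f=b],\qquad d_{b,I}(p)=E_{D[p]}\Big[\prod_{i\in I}(x_i-p)\ \Big|\ f=b\Big].$$
If $I$ contains an irrelevant variable, then $d_{b,I}(p)=0$ by independence.

We call $(b,I)$ a *witness of strength $s$ at $p$* if $P_b(p)\,d_{b,I}(p)^2\ge s>0$ and, when $|I|=2$, also $d_{b,I}(p)^2\ge1/(16r)$. The second condition is needed only for the running time. All variables in a witness are relevant.

By Lemma 1 of Hellerstein et al., the Gini gain of $x_i$ under $D[p]$ is
$$2p(1-p)\big(\Pr[f=1\mid x_i=1]-\Pr[f=1\mid x_i=0]\big)^2.$$
For either label $b$, this can be written as
$$G_{D[p]}(f,x_i)=\frac{2(P_b\,d_{b,\{i\}})^2}{p(1-p)}\ \ge\ 8(P_b\,d_{b,\{i\}})^2.\tag{1}$$

The function $P_b$ is a polynomial in $p$ of degree at most $r$. Differentiating it term by term gives Russo's formula,
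$$p(1-p)P_b'(p)=\sum_{i=1}^rP_b(p)\,d_{b,\{i\}}(p).\tag{2}$$

### 4.3 The Remez inequality

Let $R$ be a real polynomial of degree at most $r$, let $J$ be an interval, and let $0<\alpha<1$. Suppose $|R|\le t$ on a subset of $J$ of measure at least $(1-\alpha)|J|$. The Remez inequality (Borwein and Erdélyi, 1995, Theorem 5.1.1) gives
$$\max_J|R|\ \le\ t\,T_r\Big(\frac{1+\alpha}{1-\alpha}\Big)\ \le\ t\Big(\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big)^r,\tag{3}$$
where $T_r$ is the Chebyshev polynomial.

## 5. Estimating conditional correlations

Fix $\lambda\ge1$. The procedure $\mathrm{Test}(p,s)$ draws $m=\lceil8\lambda/s\rceil$ examples from $D[p]$. For each label $b$ and each $I$ of size one or two, it averages $\prod_{i\in I}(x_i-p)$ over the examples labeled $b$. When $|I|=2$ it uses at most the first $\lceil64r\lambda\rceil$ of these examples. If an average over $k\ge1$ examples has absolute value at least $\sqrt{\lambda/k}$, it reports the variables of $I$. The running time is $O(nm+n^2r\lambda)$.

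**Lemma 1** *With probability at least $1-5n^2e^{-\lambda}$, $\mathrm{Test}(p,s)$ reports only relevant variables, and reports at least one if there is a witness of strength $s$ at $p$.*

**Proof.** Condition on the sequence of labels. Each average is then over independent terms of mean $d_{b,I}(p)$ that lie in an interval of length at most 1. By Hoeffding's inequality, it deviates from its mean by $\sqrt{\lambda/k}$ or more with probability at most $2e^{-2\lambda}$. There are at most $2n^2$ averages. If none deviates this much, no irrelevant variable is reported.

Let $(b,I)$ be a witness, and write $P=P_b(p)$ and $d=d_{b,I}(p)$. Then $mP\ge8\lambda/d^2\ge8\lambda$. By the Chernoff bound, at least $mP/2\ge4\lambda/d^2$ examples have label $b$, except with probability $e^{-\lambda}$. If $|I|=2$, then also $64r\lambda\ge4\lambda/d^2$. Thus $|d|\ge2\sqrt{\lambda/k}$, and $I$ is reported. □

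## 6. Witnesses for non-constant Boolean functions

Let $b$ be the less frequent label in the truth table of $f$ on $\{0,1\}^r$, with ties broken arbitrarily. Let $N\ge1$ be the number of rows labeled $b$. Write $P=P_b$, so that $P(1/2)=N2^{-r}$. Call $f$ *dense* if $P(1/2)\ge e^{-r/4}$, and *sparse* otherwise.

Let $Q_p$ be the distribution $D[p]$ on $\{0,1\}^r$ conditioned on $f=b$, and put
$$u(p)=\frac1r\sum_{i=1}^rd_{b,\{i\}}(p)=\frac{E_{Q_p}[w(x)]}r-p.$$

### 6.1 Two lemmas on entropy

We first show that low entropy forces a correlated pair. The proof is the argument behind the bound of Welch (1974).

**Lemma 2** *Let $p\le1/2$ and $H=H(Q_p)$. If $rp^4e^{-H}\ge2(1-p)^4$, then some $I$ of size two satisfies*
$$d_{b,I}(p)^2\ \ge\ \tfrac12p^4e^{-H}\ \ge\ \frac1{16r}.$$

**Proof.** Let $x,x'$ be independent draws from $Q_p$, and obtain $y,y'$ by subtracting $p$ from every coordinate. Put $B_{ij}=E[y_iy_j]$. We always have $\langle y,y\rangle\ge rp^2$, and Jensen's inequality gives $\Pr[x=x']\ge e^{-H}$. Hence
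$$\sum_{i,j}B_{ij}^2=E\big[\langle y,y'\rangle^2\big]\ \ge\ r^2p^4e^{-H}.$$
The diagonal terms contribute at most $r(1-p)^4$, which is at most half the right-hand side. So some off-diagonal term is at least $p^4e^{-H}/2\ge(1-p)^4/r\ge1/(16r)$. □

Next we show that entropy drops unless some variable is correlated with the label. Let $M=20000$ and $0<\mu\le0.98$. Call $p$ *$\mu$-good* if
$$P(p)\ge N2^{-r}e^{-r\mu^2/100}\qquad\text{and}\qquad|u(p)|>\mu/1000.$$
At such a $p$, some variable has $|d_{b,\{i\}}(p)|>\mu/1000$. A *$\mu$-chain* is a sequence
$$\tfrac12=p_0\ge p_1\ge\dots\ge p_T\ge p_{T+1}=\tfrac{1-\mu}2$$
whose consecutive terms differ by at most $\mu/M$.

**Lemma 3** *Suppose $u(1/2)\le\mu/1000$, and none of the terms $p_1,\dots,p_T$ of a $\mu$-chain is $\mu$-good. Then*
$$P(p_T)\ge N2^{-r}e^{-r\mu^2/100}\qquad\text{and}\qquad H(Q_{p_T})\le\ln N-0.48\,r\mu^2.$$

**Proof.** Let $\ell(q)=\ln\frac q{1-q}$, and let $D_q(x)$ be the probability of $x\in\{0,1\}^r$ under $D[q]$. Since $\ln D_q(x)=r\ln(1-q)+w(x)\ell(q)$,
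$$E_{Q_p}[\ln D_q(x)]=r\big(p\ln q+(1-p)\ln(1-q)\big)+r\,u(p)\ell(q).$$
We have $P(q)/P(p)=E_{Q_p}[D_q(x)/D_p(x)]$, so Jensen's inequality gives
$$\ln P(q)-\ln P(p)\ \ge\ -rK(p,q)+r\,u(p)\big(\ell(q)-\ell(p)\big).\tag{4}$$
Also $Q_p(x)=D_p(x)/P(p)$ on the support of $Q_p$, so
$$H(Q_p)=\ln P(p)+r\,h(p)-r\,u(p)\ell(p).\tag{5}$$

The chain lies in $[0.01,0.5]$, where $K(p,q)\le102(p-q)^2$. Moreover $|\ell(p_T)|\le\ln\frac{1+\mu}{1-\mu}\le5\mu$, by convexity and $\ln99<4.9$. For $0\le j<T$ put
$$\varepsilon_j=102\,r(p_j-p_{j+1})^2+\frac{r\mu}{1000}\big(\ell(p_j)-\ell(p_{j+1})\big)\ \ge0.$$
Then
$$\sum_j\varepsilon_j\ \le\ 102\,r\cdot\frac\mu M\cdot\frac\mu2+\frac{5r\mu^2}{1000}\ \le\ \frac{r\mu^2}{100}.$$

We first move forward along the chain. Let $j<T$, and suppose $u(p_i)\le\mu/1000$ for all $i\le j$, as is the case for $j=0$. By (4), $\ln P(p_{i+1})\ge\ln P(p_i)-\varepsilon_i$ for these $i$. Thus $P(p_{j+1})\ge N2^{-r}e^{-r\mu^2/100}$. Since $p_{j+1}$ is not $\mu$-good, it follows that $|u(p_{j+1})|\le\mu/1000$. By induction, the first conclusion holds, and $|u(p_j)|\le\mu/1000$ for $1\le j\le T$.

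We can now move backward. Taking $p=p_{j+1}$ and $q=p_j$ in (4) gives $\ln P(p_{j+1})\le\ln P(p_j)+\varepsilon_j$. Therefore
$$\ln P(p_T)\le\ln N-r\ln2+r\mu^2/100.$$
Finally, $\ln2-h(p_T)\ge2(\mu/2-\mu/M)^2\ge0.495\mu^2$. Substituting into (5),
$$H(Q_{p_T})\le\ln N+(0.01-0.495+0.005)\,r\mu^2.\qquad\square$$

### 6.2 Sparse functions

A *scale* is a number $\mu=0.98\cdot2^{-k}$, with $k\ge0$ an integer, such that $r\mu^2\ge1$. There are $O(\log r)$ scales. For each one, define
$$\Pi_\mu=\Big\{\frac12-\frac{j\mu}M:\ j=0,\dots,\frac M2\Big\},\qquad s_\mu=10^{-15}\,2^{-r}e^{r\mu^2/10}.$$
The size of $\Pi_\mu$ is an absolute constant.

For $1\le a\le0.46r$, let $\mu(a)$ be the smallest scale with $0.48r\mu^2\ge a$. It exists because $0.48\cdot0.98^2>0.46$. It satisfies
$$a\le0.48\,r\mu(a)^2<4a,\tag{6}$$
by minimality if $\mu(a)/2$ is a scale, and because $r\mu(a)^2<4$ otherwise. If $f$ is sparse, then $\ln N<0.4432r$. Since $r\ge1200$, this gives $\ln N+20\le0.46r$.

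**Lemma 4** *(a) If $N\le r/2$, there is a witness of strength $2^{-r}/32$ at $p=1/2$.*

*(b) Suppose $f$ is sparse and $N>r/2$, and let $\mu=\mu(\ln(N/r)+20)$. Then there is a witness of strength $s_\mu$ at some $p\in\Pi_\mu$.*

**Proof.** For (a), we have $H(Q_{1/2})=\ln N$. Lemma 2 applies and gives a pair with $d^2\ge1/(32N)\ge1/(16r)$. Multiply by $P(1/2)=N2^{-r}$.

For (b), inequality (6) reads
$$r\,e^{0.12r\mu^2-20}<N\le r\,e^{0.48r\mu^2-20}.$$
If some $p\in\Pi_\mu$ is $\mu$-good, then a single variable gives a witness of strength
$$N2^{-r}e^{-r\mu^2/100}\cdot10^{-6}\mu^2\ \ge\ 10^{-6}e^{-20}\cdot r\mu^2\cdot2^{-r}e^{0.11r\mu^2}\ \ge\ s_\mu.$$

Otherwise $1/2$ is not $\mu$-good, so $|u(1/2)|\le\mu/1000$. Apply Lemma 3 to the chain formed by $\Pi_\mu$, with $p_T=p_{T+1}$. At $p=p_T\ge0.01$ we obtain
$$e^{-H(Q_p)}\ \ge\ e^{0.48r\mu^2}/N\ \ge\ e^{20}/r.$$
Since $10^{-8}e^{20}>2$, Lemma 2 applies. It gives a witness of strength
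$$N2^{-r}e^{-r\mu^2/100}\cdot\frac{10^{-8}e^{0.48r\mu^2}}{2N}\ \ge\ s_\mu.\qquad\square$$

### 6.3 Dense functions

Let $\eta=1/2500$ and $s_*=\eta^2e^{-2r/3}/(4r^2)$. Let $\Pi_*$ be the set of multiples of $\eta/(4r)$ in $[\eta,1/2]$. Thus $|\Pi_*|\le5000r$.

**Lemma 5** *If $f$ is dense, there is a set $\Gamma\subseteq[\eta,1/2]$ that has measure at least $\eta$ and contains at least an $\eta$ fraction of $\Pi_*$, such that every $p\in\Gamma$ has an index $i$ with $(P(p)\,d_{b,\{i\}}(p))^2\ge s_*$. In particular, there is a witness of strength $s_*$ at every $p\in\Gamma$.*

**Proof.** We have $P(0)\in\{0,1\}$ and $e^{-r/4}\le P(1/2)\le1/2$. By the mean value theorem, $|P'|\ge2e^{-r/4}$ somewhere in $[0,1/2]$.

Suppose $|P'|\le e^{-r/3}$ on $[0,1/2]$ outside a set of measure at most $2\eta$. Then (3), with $\alpha=1/625$, bounds $|P'|$ on the whole interval by $e^{-r/3}(13/12)^r\le e^{-r/4}$. This is a contradiction. Hence
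$$\Gamma=\{p\in[\eta,1/2]:\ |P'(p)|>e^{-r/3}\}$$
has measure at least $\eta$.

Since $P'$ has degree less than $r$, the set $\Gamma$ is a union of at most $2r$ intervals. Such an interval of length $L$ contains at least $4rL/\eta-1$ points of $\Pi_*$. So $\Gamma$ contains at least $2r\ge\eta|\Pi_*|$ of them.

For $p\in\Gamma$, equation (2) gives an $i$ with $|P(p)\,d_{b,\{i\}}(p)|\ge\eta e^{-r/3}/(2r)$. The last claim follows from $P(p)\le1$. □

## 7. The gain of skewing in the idealized setting

When skewing is applied to a complete truth table, it computes exact gains under $D_{(\sigma,p)}$. We determine how large these gains are guaranteed to be.

### 7.1 An extremal example

Let $r$ be even. Let $f$ have exactly two positive assignments in $\{0,1\}^r$, which are complementary and have weight $r/2$. This function is correlation immune. With $\mu=1-2p$, we have $P_1(p)=2^{1-r}(1-\mu^2)^{r/2}$, and $d_{1,\{i\}}(p)=\mu/2$ for each relevant $x_i$. By (1),
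$$G_{D[p]}(f,x_i)=8\cdot4^{-r}\mu^2(1-\mu^2)^{r-1}.$$
This never exceeds $8\cdot4^{-r}/r$. For each fixed $c>0$, it reaches $c4^{-r}/r$ only when $|\mu|=O(1/\sqrt r)$.

The same formulas show that no single variable gives a witness of strength greater than $2^{-r}/r$. This is why our algorithm also examines pairs.

### 7.2 A matching bound for all functions

**Theorem 7.1** *There is an absolute constant $c>0$ with the following property. Let $f$ be non-constant with at most $r$ relevant variables, let $\sigma$ be any orientation, and let $p$ be uniform in $(0,1)$. With probability at least $c/\sqrt r$, some relevant variable has gain at least $c\,4^{-r}/r$ under $D_{(\sigma,p)}$.*

**Proof.** By negating inputs, we may assume that $D_{(\sigma,p)}=D[p]$. If $f$ is dense, then Lemma 5 and (1) give gain at least $8s_*=\Omega(4^{-r}/r)$ with probability at least $\eta$.

Let $f$ be sparse, and put $\mu=\mu(\ln N+1)$. Negating all inputs exchanges $p$ with $1-p$ and changes the sign of $u(1/2)$. So we may assume that $u(1/2)\le0$.

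Cut $[\frac{1-\mu}2,\frac12]$ into $M$ intervals of equal length. If each contained a point that is not $\mu$-good, these points and the two endpoints would form a $\mu$-chain. Lemma 3 would then give a distribution of entropy at most $-1$, which is impossible.

Hence one of the intervals consists entirely of $\mu$-good points. Its length is $\mu/(2M)\ge1/(2M\sqrt r)$. By (1), at each of its points some variable has gain at least
$$8\cdot10^{-6}\,N^2\,4^{-r}e^{-r\mu^2/50}\mu^2.$$
By (6), $r\mu^2/50\le(\ln N+1)/6$. Since $N\ge1$ and $\mu^2\ge1/r$, the gain is $\Omega(4^{-r}/r)$. □

The variable may depend on $p$. By averaging, some fixed variable has this gain with probability at least $c/r^{3/2}$.

## 8. Exploiting few product distributions

### 8.1 FindRelOpt: Finding a relevant variable with optimal sample size

Set $\lambda=\ln(4\cdot10^5\,rn^2/\delta)$, which is $O(\log\frac n\delta)$. The algorithm FindRelOpt makes the following calls and outputs every variable reported.

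1. Call $\mathrm{Test}(1/2,\,2^{-r}/32)$.
2. For each scale $\mu$ and each $p\in\Pi_\mu$, call $\mathrm{Test}(p,s_\mu)$.
3. Draw $\lceil\eta^{-1}\ln(4/\delta)\rceil$ independent uniform points of $\Pi_*$. Call $\mathrm{Test}(p,s_*)$ once for each distinct point $p$ drawn.

The *two-round version* performs Step 1 first. It sets $\hat N$ to $2^r$ times the smaller of the two empirical label frequencies in that sample. In Step 2 it uses only the scales $\mu(a)$ for which
$$1\le a\le0.46r\qquad\text{and}\qquad\hat N/2\le re^{a-20}\le2\hat N.$$

**Theorem 8.1** *Let $f$ be non-constant with at most $r$ relevant variables. With probability at least $1-\delta$, either version of FindRelOpt outputs a non-empty set consisting only of relevant variables. Both versions use $O(2^r\log\frac n\delta)$ examples and $O((n2^r+n^2r^2)\log\frac n\delta)$ time, and sample only from distributions $D[p]$ with $1/2500\le p\le1/2$. The non-adaptive version uses $O(\log\frac r\delta)$ distributions, and the two-round version uses $O(\log\frac1\delta)$.*

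**Proof.** There are at most $20000r$ calls. By the choice of $\lambda$, all of them behave as in Lemma 1, except with probability $\delta/4$. For correctness, it remains to find one call that has a witness of the required strength.

If $N\le r/2$, Lemma 4(a) supplies such a call in Step 1. If $f$ is sparse and $N>r/2$, Lemma 4(b) supplies one in Step 2. If $f$ is dense, Step 3 draws a point of the set $\Gamma$ of Lemma 5, except with probability $\delta/4$.

For the two-round version, note that each label has expected count at least $256\lambda$ in Step 1. By the Chernoff bound, both counts are within a factor 2 of their expectations, except with probability $4e^{-\lambda}\le\delta/4$. In that case $\hat N/2\le N\le2\hat N$, so the scale required by Lemma 4(b) is retained.

Any two admissible values of $a$ are at least 1 and differ by at most $\ln4$. Their ratio is therefore less than 4, so at most two scales are retained. Since each $\Pi_\mu$ has constant size, both bounds on the number of distributions follow.

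We now count examples. Step 1 uses $O(2^r\lambda)$. The values of $r\mu^2$ over the scales are at least $1,4,16,\dots$, so Step 2 uses
$$O\Big(2^r\lambda\sum_{k\ge0}e^{-4^k/10}\Big)=O(2^r\lambda).$$
Step 3 makes at most $5000r$ calls and uses $O(r^3e^{2r/3}\lambda)$ examples. This is $O(2^r\lambda)$ because $2/3<\ln2$. Summing the running time of Test over the $O(r)$ calls gives the time bound. □

If Step 3 uses all of $\Pi_*$, the non-adaptive algorithm becomes deterministic. It then uses $O(r)$ fixed distributions, with the same sample and time bounds.

### 8.2 Finding all relevant variables

The usual way to continue is to recurse on restrictions (Mossel et al., 2003). If we bias the variables already found, the cost of this recursion becomes a geometric series.

**Corollary 8.2** *In the PDC model, with all parameters in $[1/2500,3/4]$, the relevant variables and truth table of $f$ can be found with probability at least $1-\delta$ from $O(2^r(r+\log\frac n\delta))$ examples, in time $\mathrm{poly}(n,2^r,\log\frac1\delta)$.*

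**Proof.** Draw a set $U$ of $\lceil2^r\ln(2^{r+1}/\delta)\rceil$ uniform examples. Except with probability $\delta/2$, it contains every setting of the relevant variables.

Maintain a set $V$ of relevant variables, initially empty, and let $j=|V|$. If no two examples in $U$ agree on $V$ and have different labels, then $V$ contains every relevant variable, and $U$ supplies the truth table.

Otherwise, let $z$ be the common restriction to $V$ of two such examples. Fixing $V$ to $z$ leaves a non-constant function with at most $r-j$ relevant variables. Run FindRelOpt on this function with failure probability $\delta_j=\delta2^{-j-3}$, and add one reported variable to $V$. The run needs at most $m_j=O(2^{r-j}(j+\log\frac n\delta))$ examples, where we may take $m_j\ge4\ln(1/\delta_j)$.

To obtain these examples, set each variable of $V$ to its value in $z$ with probability $3/4$, and discard examples that disagree with $z$. By the Chernoff bound, $\lceil2(4/3)^jm_j\rceil$ requests suffice, except with probability $\delta_j$. These requests total
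$$O\Big(2^r\sum_{j\ge0}(2/3)^j\big(j+\log\tfrac n\delta\big)\Big)=O\big(2^r\log\tfrac n\delta\big).$$
The overall failure probability is at most $\delta/2+2\sum_j\delta_j\le\delta$. □

## 9. On the limitations of p-biased distributions

### 9.1 The number of examples

**Theorem 9.1** *Let $r\ge2$ be even and let $n\ge2r$. Suppose an algorithm draws at most $m$ examples, each from a distribution $D[p]$ with $p\in[0,1]$ chosen adaptively. If, for every conjunction of $r$ literals, it outputs a relevant variable with probability at least $1-\delta$, then*
$$m\ \ge\ 2^{r-2}\max\Big\{\ln\frac n{8r^2},\ \ln\frac1{2\delta}\Big\}.$$

**Proof.** For a tuple $t=(t_1,\dots,t_r)$ of distinct indices, let $f_t$ be the conjunction requiring the first $r/2$ of these variables to be 1 and the others to be 0. Under every $D[p]$, it holds with probability $(p(1-p))^{r/2}\le2^{-r}$. Any given $r-1$ of its literals hold together with probability at most $2^{2-r}$.

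Take disjoint tuples $t,t'$, and run the algorithm with every label set to 0. With probability at least $(1-2^{1-r})^m\ge\exp(-2^{2-r}m)$, no example satisfies either conjunction. The run is then a valid run for both targets, and its output is wrong for at least one. Hence $2\delta\ge\exp(-2^{2-r}m)$, which gives the second term of the maximum.

For the first term, fix $t$ and a position $k$. Let $\mathcal P$ be the law of the transcript, including the algorithm's coins, on target $f_t$. Let $\mathcal P_0$ be its law when, in computing each label, the $k$th literal is replaced by a fresh hidden coin with the same probability of being true. Given the other entries of $t$, the law $\mathcal P_0$ does not depend on $t_k$.

The likelihood ratio $\Lambda=d\mathcal P/d\mathcal P_0$ is a product over the examples. On a transcript drawn from $\mathcal P$, a factor equals 1 if one of the other $r-1$ literals fails. Otherwise it is the reciprocal of the probability of the observed value of the $k$th literal. This reciprocal has mean at most 2. So, given the past, each factor has mean at most $1+2^{2-r}$ under $\mathcal P$, and
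$$E_{\mathcal P_0}[\Lambda^2]=E_{\mathcal P}[\Lambda]\le\exp(2^{2-r}m).$$
By the Cauchy–Schwarz inequality,
$$\mathcal P[\text{output}=t_k]\ \le\ \mathcal P_0[\text{output}=t_k]^{1/2}\exp(2^{1-r}m).$$

Now choose $t$ uniformly. Given its other entries, $t_k$ has $n-r+1\ge n/2$ possible values. By concavity, the square root above therefore has mean at most $\sqrt{2/n}$. Summing over $k$ gives
$$\tfrac12\le1-\delta\le r\sqrt{2/n}\,\exp(2^{1-r}m),$$
which gives the first term. □

For odd $r\ge3$, apply the theorem to $r-1$. If $n\ge27r^3$, then $n/(8r^2)\ge n^{1/3}$. Thus for $r\ge2$ and $n\ge27r^3$, the sample complexity of finding a relevant variable from $p$-biased distributions is $\Theta(2^r\log\frac n\delta)$.

### 9.2 The number of distributions

The scale in Lemma 4 depends on $N$. We show that some dependence on the target is unavoidable. The construction uses cosets of linear codes, a standard source of correlation immune functions (Camion et al., 1991).

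**Theorem 9.2** *For large $r$, there is a distribution on non-constant functions of $r$ variables with the following property. For each fixed $p\in(0,1)$, with probability $1-O(\log\log r/\log r)$, there is no witness of strength $2^{-r-r^{1/4}}$ at $p$.*

**Proof.** Let $L=\lceil\log_2r\rceil$. Choose $t$ uniformly among the $\Omega(\log r/\log\log r)$ powers of $L^2$ in $[r^{1/3},r^{1/2}]$, and put $k=(t+1)L<r$. Choose $z,v_1,\dots,v_k$ independently and uniformly from $\mathbb F_2^r$. Let $f$ be the indicator of $z+\mathrm{span}(v_1,\dots,v_k)$.

Put $\mu=1-2p$. For large $r$, at most one value of $t$ satisfies $t/20<r\mu^2<40tL$. Fix any other value. We show that, with probability $1-O(1/r)$,
$$P_1\le\tfrac12\qquad\text{and}\qquad P_1d_{1,I}^2\le2r^32^{-r-t}\quad\text{for all }1\le|I|\le2.$$
This suffices, since $P_0d_{0,I}=-P_1d_{1,I}$ then gives the same bound for label 0.

*Case 1: $r\mu^2\ge40tL$.* Each of the $2^k$ vectors $z+\sum_jc_jv_j$ is uniformly distributed. By subadditivity of the square root,
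$$E\sqrt{P_1}\ \le\ 2^{k-r}\big(\sqrt p+\sqrt{1-p}\big)^r\ \le\ 2^{k-r/2}e^{-r\mu^2/8}\ \le\ 2^{-r/2-3tL}.$$
By Markov's inequality, $P_1\le2^{-r-t}$ with probability at least $1-1/r$. The claim follows because $|d_{1,I}|\le1$.

*Case 2: $r\mu^2\le t/20$.* Let $W$ be the family of non-empty sets $S$ whose indicator vectors are orthogonal to every $v_j$. Let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\beta=P_1(1/2)\le2^{k-r}$. Then
$$f(x)=\beta\Big(1+\sum_{S\in W}\chi_S(z)\chi_S(x)\Big).$$
For $0\le|I|\le2$, put $Y_I=\sum_{S\in W,\,S\supseteq I}\chi_S(z)\mu^{|S|-|I|}$. Taking expectations under $D[p]$ gives $P_1=\beta(1+Y_\emptyset)$, and $|P_1d_{1,I}|\le\beta|Y_I|$ for $I\neq\emptyset$.

Each non-empty $S$ lies in $W$ with probability $2^{-k}$. So the event $\mathcal E$ that $W$ has no member of size at most $t$ has probability at least $1-r^t2^{-k}\ge1-1/r$. Averaging first over $z$, and using orthogonality of the characters,
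$$E[\mathbf 1_{\mathcal E}Y_I^2]\ \le\ 2^{-k}\sum_{j\ge t-1}\frac{(r\mu^2)^j}{j!}\ \le\ 2^{-k}\sum_{j\ge t-1}4^{-j}\ \le\ 2^{-k-t}.$$
By Markov's inequality and a union bound, all $Y_I^2$ are at most $r^32^{-k-t}$ with probability $1-O(1/r)$. In that case $\beta/2\le P_1\le1/2$, and $P_1d_{1,I}^2\le2\beta Y_I^2\le2r^32^{-r-t}$. □

Consequently, for any rule that chooses $o(\log r/\log\log r)$ biases in advance, even at random, there is a target for which, with probability $1-o(1)$, none of them has a witness of strength $\Omega(2^{-r})$. Unlike Theorem 9.1, this statement concerns statistics of one or two variables and does not cover arbitrary algorithms.

## 10. Conclusions and Open Questions

For $r\ge2$ and $n\ge27r^3$, finding a relevant variable from $p$-biased distributions takes $\Theta(2^r\log\frac n\delta)$ examples. This optimum is attained efficiently, with biases bounded away from 0 and 1, and with a number of distributions independent of $r$ and $n$. In the worst case, the largest gain that skewing can produce at a fixed orientation is $\Theta(4^{-r}/r)$.

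Three questions remain. Can an efficient non-adaptive algorithm attain the optimum with a constant number of biases, perhaps by using statistics of higher order? Can the bound of Corollary 8.2 be achieved with $p$-biased distributions alone? What is the optimal exponential rate for efficient algorithms when all biases must lie in a short interval around $1/2$?
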